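# Sharp Regularization Thresholds for Continuous-time SGD in Neural PDE Solvers: Explosion, Ergodicity and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent for a physics-informed neural network can be modeled by a stochastic differential equation with polynomially growing coefficients. A recent framework makes this equation well posed by adding a penalty $\delta|\theta|^{2s}$ with $s\ge10$. We ask whether the equation can actually explode, and how much regularization prevents it. For two-layer sine networks and the Poisson equation on a ball of dimension at least three, the critical exponent is $s=15/4$. Below it, mini-batch noise causes finite-time explosion with positive probability from every initialization. Above it, the process is uniformly ergodic and its long-run loss is finite. The threshold is the same for every width, step size, batch size and penalty strength. There is also a second threshold: the invariant measure has all moments if and only if $s>5$. The condition $s>5$ suffices for general second-order operators and smooth activations with bounded derivatives.

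## 1 Introduction

Physics-informed neural networks (PINNs) solve a differential equation by minimizing its squared residual (Raissi et al., 2019). The differential operator multiplies each neuron by powers of its inner weights. The gradient noise therefore grows much faster in the parameters than it does in regression, and a diffusion model of training need not have a global solution.

Anonymous (n.d.) obtains global solutions and an invariant measure by adding $\delta|\theta|^{2s}$ to the loss, with $s\ge10$, and uses the mean loss under that measure as an error estimate. Remark 4 of that paper regards the power $20$ as necessary. However, the failure of a Lyapunov estimate at lower powers does not show that anything happens to the process. We determine what does happen in a basic example.

### 1.1 Related Works

**Continuous-time models and regularization.** Li et al. (2019) justify stochastic modified equations under global Lipschitz conditions. Lugosi & Nualart (2024) allow a finite blow-up time and prove convergence with positive probability from suitable initializations. García Malaxechebarría et al. (2026) obtain non-explosion with high probability for diagonal linear networks. Lovas et al. (2020) use high-order penalties to obtain dissipativity for Langevin algorithms, noting that the power required depends on the problem. These works, like Anonymous (n.d.), give sufficient conditions. Noise-induced explosion is known in constructed examples (Scheutzow, 1993), but we know of no earlier explosion theorem for the PINN diffusion.

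**Heavy tails.** Multiplicative gradient noise is a known source of power laws (Gürbüzbalaban et al., 2021; Hodgkinson & Mahoney, 2021; Jiao & Keller-Ressel, 2024). We show that in a PINN it produces infinite moments even against a penalty of degree ten.

**Borrowed tools.** We use Nazarov's (1993) inequality, the ray argument of Brudnyi & Ganzburg (1973), and an escape estimate in the manner of Dvoretzky & Erdős (1951). Separating nearby points by a small power of their distance is an idea from stochastic flows (Baxendale & Stroock, 1988).

### 1.2 Our Contribution

(i) **Explosion.** We show that the PINN diffusion, with its exact mini-batch covariance, can explode at every step size. Weight decay does not prevent this (Proposition 1).

(ii) **The critical exponent.** We prove matching bounds at $s=15/4$ for every width (Theorem 1). Among even powers, $|\theta|^8$ suffices and $|\theta|^6$ does not.

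(iii) **The threshold for moments.** We lower the general sufficient condition from $s\ge10$ to $s>5$, and show that this is optimal for finiteness of all moments (Theorem 2).

**Organization of the paper.** Section 2 sets up the model and explains the exponents informally. Section 3 states the results, and Section 4 discusses their scope. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Problem setup and background

Let $U\subset\mathbb R^d$ be bounded and open, with unit volume. Let $\mathcal L$ be a linear second-order operator with bounded coefficients, and let $f\in L^\infty(U)$. Define
$$u_\theta(x)=a_0+\sum_{k=1}^m a_k\sigma(w_k\cdot x+b_k),\qquad r=r_\theta=\mathcal Lu_\theta-f,\qquad L(\theta)=\int_U r^2\,dx.$$
Variances and covariances refer to uniform $x\in U$. A batch of size $n$ has gradient covariance $\Sigma=\frac4n\operatorname{Cov}(r\nabla_\theta r)$. For a step size $\eta>0$ and real $s\ge1$, the noisy regularized SDE of Anonymous (n.d.) is
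$$d\Theta_t=-\nabla\big(L+\delta|\cdot|^{2s}\big)(\Theta_t)\,dt+\sqrt\eta\,\big(\Sigma(\Theta_t)+\varepsilon I\big)^{1/2}dB_t.\tag{1}$$
As in that paper, there is no boundary loss. We take $\delta,\varepsilon>0$ unless stated otherwise.

In all cases below the coefficients are locally Lipschitz, so (1) has a unique solution up to its explosion time $\zeta$. For $\varepsilon=0$, this uses the fact that a $C^2$ positive semidefinite matrix function has a locally Lipschitz square root (Stroock & Varadhan, 1979, Theorem 5.2.3).

### 2.2 An intuitive scaling argument

This subsection is heuristic and is not used in the proofs. Take $\mathcal L=-\Delta$ and $\sigma=\sin$, and suppose one neuron has a large frequency $W=|w|$. Its outer weight $a$ has variance rate about $W^4(1+a^2W^4)$, and the rate for $w$ is $a^2$ times as large. In the clock $S=\langle a\rangle$, the neuron resembles the Grushin diffusion $da=dB$, $dw=a\,dB'$. Thus $|a|\approx S^{1/2}$ and $W\approx S$.

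While $a^2\approx W$, the frequency doubles in time $W^{-8}$. The penalty contracts at rate $W^{2s-2}$, which balances this at $s=5$. But the scalar $a$ keeps returning to zero, where the noise is weak. Including these passages, a doubling takes time
$$W^{1/2}\int_{\mathbb R}\frac{da}{W^4(1+a^2W^4)}\approx W^{-11/2}.$$
This gives $s=15/4$. The main difficulty is to show that several neurons cannot sustain one another's noise and so avoid the slow passages.

### 2.3 Assumptions and notations

**Assumption 1 (Model problem).** *The domain $U$ is the ball of unit volume centered at the origin, $d\ge3$, $\mathcal L=-\Delta$, $f\ne0$, and $\sigma=\sin$.*

Sine activations are used for PDEs by Sitzmann et al. (2020), and they satisfy the hypotheses of Anonymous (n.d.).

Write $v_k=(w_k,b_k)$, $W_k=|w_k|$ and $z_k=w_k\cdot x+b_k$. Abbreviate $W=W_1$, $z=z_1$ and $y=a_1W^2$. The norm of $L^2(U)$ is $\|\cdot\|$, and $T_R$ is the hitting time of $B_R=\{|\theta|\le R\}$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed data.

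For a function $F(\theta)$, put $g_F=\nabla F\cdot\nabla_\theta r$ and $\mathcal DF=\theta\cdot\nabla F$. With $\lambda=2s\delta|\theta|^{2s-2}$, the generator is
$$\mathcal AF=\mathcal QF-2\int_U rg_F\,dx-\lambda\mathcal DF,\qquad \mathcal QF=\tfrac\eta2\operatorname{tr}\big[(\Sigma+\varepsilon I)\nabla^2F\big].$$
We call the middle term the *gradient term*. The chain rule is $\mathcal A\phi(F)=\phi'(F)\mathcal AF+\phi''(F)\Gamma(F)$, where
$$\Gamma(F)=\tfrac{2\eta}n\operatorname{Var}(rg_F)+\tfrac{\eta\varepsilon}2|\nabla F|^2.$$
For vector-valued $F$, $\Gamma(F)$ is the corresponding matrix. Up to constants, $L\|g_F\|_\infty^2$ bounds both the variance above and the square of the gradient term.

## 3 Thresholds for the Noisy Regularized SDE

We first show that a single neuron can carry the process to infinity.

**Proposition 1 (Explosion).** *Under Assumption 1, let $1\le s<15/4$ and $\delta,\varepsilon\ge0$. For every $T>0$ and $p<1$, there is a nonempty open set of initial points on which $\mathbb P_\theta(\zeta\le T)\ge p$.*

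This includes the unmodified SGD diffusion, with $\delta=\varepsilon=0$. The proof is in Appendix B. The matching estimate, proved in Appendix C, is uniform over all initial points.

**Proposition 2 (Return from infinity).** *Under Assumption 1, let $s>15/4$. There is an $R$ such that $T_R<\zeta$ almost surely from every initial point, and*
$$\sup_\theta\mathbb E_\theta\int_0^{T_R}\big(1+L(\Theta_t)\big)\,dt<\infty.$$

Together these give the main result.

**Theorem 1 (Critical exponent).** *Under Assumption 1, fix any $m,n\ge1$ and $\eta,\delta,\varepsilon>0$.*

*(i) If $1\le s<15/4$, then $\mathbb P_\theta(\zeta\le T)>0$ for all $\theta$ and $T>0$. There is no invariant probability measure.*

*(ii) If $s>15/4$, then $\zeta=\infty$ almost surely. There is a unique invariant probability measure $\mu$, and*
$$\sup_\theta\|\mathbb P_\theta(\Theta_t\in\cdot)-\mu\|_{\rm TV}\le Ce^{-ct},\qquad \int L\,d\mu<\infty.$$

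**Remark 1 (Role of the differential operator).** For regression, where $\mathcal L$ is the identity, the same network never explodes, even with $\delta=0$. See Appendix D.

### 3.1 Tails of the invariant measure

A penalty that prevents explosion may still allow very large excursions.

**Theorem 2 (Threshold for moments).**

*(i) Let $d,U,\mathcal L,f$ be as in Section 2.1, and let $\sigma\in C^4$ with $\sigma,\sigma',\sigma'',\sigma'''$ bounded. If $s>5$, then (1) does not explode and has a unique invariant probability measure, all of whose moments are finite.*

*(ii) Under Assumption 1, if $15/4<s\le5$, then $\int|\theta|^p\,d\mu=\infty$ for some finite $p$.*

**Remark 2 (Activations).** Part (i) covers $\tanh$. We assume a bound on $\sigma'''$, in addition to the bounds in Anonymous (n.d.), because $\sigma'''$ appears in $\nabla L$.

## 4 Conclusion and Discussion

The model problem has three regimes: explosion for $s<15/4$, a heavy-tailed equilibrium with finite mean loss for $15/4<s\le5$, and an equilibrium with all moments for $s>5$. Reducing the step size or enlarging the batch does not move either boundary.

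**Limitations.** We do not settle $s=15/4$, or the explosion threshold for $d\le2$ or for saturating activations. Collocation points are sampled afresh from $U$. The results concern the diffusion, since the discrete algorithm cannot reach infinity in finitely many steps. For small $\eta$, explosion from a typical initialization may be very unlikely on a fixed horizon.

## References

Anonymous. Modeling training dynamics and error estimates of DNN-based PDE solvers: A continuous-time framework. Manuscript under review, n.d.

P. Baxendale and D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 80, 1988.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 1973.

A. Dvoretzky and P. Erdős. Some problems on random walk in space. *Second Berkeley Symposium*, 1951.

B. García Malaxechebarría, C. Paquette, M. Fazel, and D. Drusvyatskiy. High-dimensional limit of SGD for diagonal linear networks. arXiv:2605.17177, 2026.

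M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.

L. Hodgkinson and M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.

Z. Jiao and M. Keller-Ressel. Emergence of heavy tails in homogenized stochastic gradient descent. arXiv:2402.01382, 2024.

R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, 2012.

Q. Li, C. Tai, and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR*, 20, 2019.

A. Lovas, I. Lytras, M. Rásonyi, and S. Sabanis. Taming neural networks with TUSLA. arXiv:2006.14514, 2020.

G. Lugosi and E. Nualart. Convergence of continuous-time stochastic gradient descent with applications to deep neural networks. arXiv:2409.07401, 2024.

F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5(4):3–66, 1993.

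M. Raissi, P. Perdikaris, and G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 378, 2019.

M. Scheutzow. Stabilization and destabilization by noise in the plane. *Stochastic Anal. Appl.*, 11, 1993.

V. Sitzmann, J. Martel, A. Bergman, D. Lindell, and G. Wetzstein. Implicit neural representations with periodic activation functions. *NeurIPS*, 2020.

D. Stroock and S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

## A Estimates on the gradient noise

Assumption 1 holds in Appendices A–C. We have $r=\sum_k a_kW_k^2\sin z_k-f$, $g_{a_0}=0$, and
$$g_{a_k}=W_k^2\sin z_k,\qquad g_{b_k}=a_kW_k^2\cos z_k,\qquad g_{w_k}=a_k\big(W_k^2x\cos z_k+2w_k\sin z_k\big).\tag{2}$$
Call $p=\operatorname{Re}\sum_kP_k(x)e^{i\xi_k\cdot x}$ a *wave sum* if it has at most $m$ terms, $\xi_k\in\mathbb R^d$, and each $P_k$ is a complex polynomial of degree at most two.

**Lemma 1 (Anti-concentration).** *Uniformly over nonzero wave sums, $|\{x\in U:|p|\le t\|p\|_\infty\}|\le Ct^c$. Uniformly in $\theta$, $\|r\|_\infty\le C\|r\|$.*

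*Proof.* Nazarov's inequality states that a sum $p$ of $K$ exponentials with real frequencies satisfies
$$\sup_I|p|\le(C|I|/|E|)^{K-1}\sup_E|p|$$
for every interval $I$ and every $E\subset I$ of positive measure, with $C$ absolute. Apply it on each chord of $U$ issuing from a maximum point of $|p|$, and integrate in polar coordinates. This proves the first claim for sums of $K$ exponentials on $U$. Taking finite differences in $\xi_k$ shows that wave sums are uniform limits of such sums, with $K$ bounded. The first claim follows.

In particular, $\|p\|_\infty\le C_K\|p\|$ for sums of $K$ exponentials. If $\inf L>0$, apply this to $r+f$ to get $\|r\|_\infty\lesssim\|r\|+1\lesssim\|r\|$. Otherwise choose $\theta^i$ with $L(\theta^i)\to0$, apply it to $r_\theta-r_{\theta^i}$, and pass to the limit. □

**Lemma 2 (Nondegeneracy).** *Consider a sequence of parameters $\theta$, numbers $M\to\infty$, and functions $g=p+o(1)$ in the uniform norm. Suppose the $p$ are wave sums with bounded coefficients and $|\xi_k|\asymp M$, and that $\|g\|_\infty\gtrsim1$. Then eventually $\operatorname{Var}(rg)\gtrsim L$.*

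*Proof.* By Lemma 1, $|r|\ge\|r\|/2$ on a set of measure at least some $c_0>0$, and $|g|\gtrsim1$ outside a set of measure $c_0/2$. So $|rg|\ge c_1\|r\|$ on a set of measure at least $c_0/2$.

The average of $p$ over a cube in $U$ of side $K/M$ is $O(1/K)+o(1)$, and $p$ is $CM$-Lipschitz. Given $t>0$, take $K$ large. Then $|g|\le t$ on a fixed fraction of every such cube. For small $t$, this gives $|rg|\le c_1\|r\|/2$ on a set of measure bounded below. The two sets give the variance bound. □

We obtain uniform bounds from Lemma 2 by applying it to a subsequence of any putative sequence of counterexamples. In particular, for large $W_k$,
$$\Gamma(a_k)\gtrsim LW_k^4,\qquad \operatorname{tr}\Gamma(w_k)\gtrsim La_k^2W_k^4.\tag{3}$$

**Lemma 3 (Averaging).** *Write $r=y\sin z+h$.*

*(a) As $W\to\infty$, uniformly for $h$ in a compact subset of $L^\infty$,*
$$\operatorname{Var}(r\sin z)=y^2/8+\|h\|^2/2+o(1+y^2).$$

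*(b) There is a $K_0$ such that, if $W\ge K_0$ and $|y|\ge K_0\|h\|_\infty$, the eigenvalues of $\operatorname{Cov}(rg_{w_1})$ are comparable to $La_1^2W^4$ and within a factor $1.1$ of each other.*

*Proof.* Expand the products and use the Riemann–Lebesgue lemma. In (b), $rg_{w_1}=ya_1W^2\big(\tfrac12x\sin2z+O(1/K_0)\big)$, and $\int_Uxx^\top dx$ is a multiple of $I$. □

The Hessian of $|w|^{-1/2}$ is $\frac12|w|^{-5/2}(\frac52ww^\top/|w|^2-I)$. Since $5/2<3/1.1$, this function is strictly superharmonic for every nonzero covariance as in (b).

## B Proof of Proposition 1

Let $\xi$ collect all parameters except $(a_1,v_1)$. Choose $c_f>0$ so that $\|h\|\ge\|f\|/2$ whenever $|\xi|\le c_f$. Start in the open set
$$|a_1|<1,\qquad |b_1|<1,\qquad R<W<2R,\qquad |\xi|<c_f/2.$$
All limits below are as $R\to\infty$, uniformly over this set. We realize the mini-batch and additive noises by independent Brownian motions, which does not change the law.

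Put $\Lambda_t=\int_0^t\lambda\,dt'$, $\tilde a=e^\Lambda a_1$ and $\tilde v=(\tilde w,\tilde b)=e^\Lambda v_1$. These processes have no penalty drift. Let $S=R+\langle\tilde a\rangle$, and fix $\gamma\in(0,1/20)$ with
$$(2s-2)(1+3\gamma)+\tfrac12-6(1-3\gamma)<0.\tag{4}$$
This is possible because $s<15/4$. Let $\tau$ be the minimum of $T$, $\zeta$ and the first time equality holds in one of
$$|\tilde a|\le S^{1/2+\gamma},\quad |\tilde v|\le S^{1+3\gamma},\quad |\tilde w|\ge S^{1-3\gamma},\quad |\xi|\le c_f,\quad \Lambda\le1.\tag{5}$$
Before $\tau$ we have $L\lesssim1+y^2$, and Lemma 3(a) gives $dS\asymp W^4(1+y^2)\,dt$. The drifts of $\tilde a$ and $\tilde v$ therefore have total variation at most
$$C\int(1+|a_1|)W^{-2}\,dS\lesssim\int_R^\infty S^{-3/2+7\gamma}\,dS=o(1).$$

**Step 1: elapsed time.** Let $S_j=2^jR$. By Tanaka's formula, the local time of $\tilde a$ at any level, accumulated while $S\in[S_j,2S_j]$, has mean $O(S_j^{1/2})$. Put $M_j=S_j^{1-3\gamma}$. By the occupation formula, the mean time spent in this block is at most
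$$CS_j^{1/2}\int_{\mathbb R}\frac{da}{M_j^4(1+a^2M_j^4)}\lesssim S_j^{1/2}M_j^{-6}.$$
Summing and using (4) gives $\mathbb E\int_0^\tau(1+\lambda)\,dt=o(1)$. Also $\int_0^\tau L\,dt\lesssim\int W^{-4}dS=o(1)$. The drift and variance rates of $\xi$ are $O(1+L+\lambda)$. Hence, with probability tending to one, $\tau<T$ and the last two inequalities in (5) stay strict.

**Step 2: upper bounds.** By time change, $\tilde a=B_{S-R}+O(1)$ for a scalar Brownian motion $B$. Moreover, $\operatorname{tr}\langle\tilde v\rangle\lesssim S^{2+2\gamma}$. Brownian motion is almost surely $O((1+t)^{1/2+\gamma/4})$, so the first two inequalities also stay strict with probability tending to one.

**Step 3: lower bound.** Let $K=K_0\sup_{|\xi|\le c_f}\|h\|_\infty$. Let $Y$ be $\tilde w_0$ plus the mini-batch martingale part of $\tilde w$ accumulated while $|y|\ge K$. The remaining martingale part has quadratic variation at most $C\int W^{-4}dS+CT$. Thus $\sup|\tilde w-Y|$ is bounded in probability.

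By Lemma 3(b), the clock $A=\operatorname{tr}\langle Y\rangle$ satisfies $A\ge c\int\tilde a^2dS-o(1)$. Almost surely, $\int_0^tB^2\ge t^{2-\gamma/2}$ for all large $t$. This follows by scaling and Borel–Cantelli from the Cameron–Martin formula $\mathbb E\exp(-\frac{k^2}2\int_0^1B^2)=(\cosh k)^{-1/2}$. So with probability tending to one,
$$R^2+A\ge S^{2-\gamma}\quad\text{up to time }\tau.$$

Run $Y$ in the clock $A$, and continue it after $\tau$ by an independent isotropic Brownian motion. Then $|Y|^2-A$ is a martingale and $|Y|^{-1/2}$ is a local supermartingale. If $A_j$ is the hitting time of radius $R_j=2^j|Y_0|$, optional stopping gives
$$\mathbb P(A_{j+1}>R_j^{2+\gamma})\le4R_j^{-\gamma},\qquad \mathbb P\Big(\inf_{A\ge A_j}|Y|<R_j^{1-\gamma}\Big)\le R_j^{-\gamma/2}.$$
These probabilities sum to $o(1)$ over $j\ge0$. Outside the exceptional events,
$$|Y|\gtrsim(R^2+A)^{(1-\gamma)/(2+\gamma)}\ge S^{1-2\gamma}.$$
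The third inequality in (5) therefore stays strict too. Hence $\mathbb P(\zeta=\tau<T)\to1$. □

## C Proof of Proposition 2

Here $s>15/4$, so $\lambda/|\theta|^{11/2}\to\infty$. In this appendix, times and probabilities refer to the process with generator $\mathcal A/(1+L)$. It is (1) run in the clock $\int(1+L)\,dt$.

### C.1 Escaping sequences

Call $(\theta^i)$ *escaping* if there is a $t_0>0$ such that $\mathbb P_{\theta^i}(T_R\le t_0)\to0$ for every $R$. The same limit then holds for radii $R_i\to\infty$ growing slowly enough.

It suffices to show that no escaping sequence exists. In that case $\inf_\theta\mathbb P_\theta(T_R\le1)\ge c>0$ for some $R$. Stop at the minimum of $k$ and the exit time of $B_k$. At each of these times, the conditional probability of $\{T_R<\zeta\}$ is at least $c$, so Lévy's zero–one law gives $T_R<\zeta$ almost surely. The Markov property then gives $\mathbb E_\theta T_R\le1/c$, which is Proposition 2.

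We use two facts repeatedly.

**(F1)** Suppose that, from an escaping sequence, a closed set is reached by time $t_0/2$ with probability not tending to zero. Then that set contains an escaping sequence. This follows from the strong Markov property and $\mathbb P_{\theta^i}(T_{R_i}\le t_0)\to0$.

**(F2)** Suppose $V\ge1$ and $\mathcal A\log V\le-c(1+L)V^\nu$ on an open set $\Omega$, with $\nu>0$. Let $\tau$ be the minimum of $\zeta$ and the exit time of $\Omega$. Then $V(\Theta_t)$ is almost surely bounded on $[0,\tau)$, and $\mathbb E\tau\lesssim(\inf_\Omega V)^{-\nu}$. Indeed, $\log V$ is a nonnegative local supermartingale, and $\mathcal A(-V^{-\nu})\le-c\nu(1+L)$.

### C.2 One dominant neuron

Measure the other neurons by
$$\alpha^2=\sum_{j\ge2}a_j^2,\qquad \omega^2=\alpha^4+\sum_{j\ge2}W_j^2.$$

**Lemma 4.** *No escaping sequence has bounded $\omega$. Almost surely, the process does not explode with $\omega$ bounded.*

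*Proof.* Fix $K\ge1$ and work on $\Omega=\{\omega<2K,\ |\theta|>R\}$, with $R$ large. Let $\theta'$ collect all coordinates except $a_1$. For a small constant $\kappa$, set
$$N=(a_1^4+|\theta'|^2)^{1/4},\qquad h=N^{-4},\qquad J=(a_1^2+h^2)^{1/2},\qquad V=J+\kappa N.$$
Then $\kappa N\le V\le3N$ and $N\lesssim|\theta|\lesssim N^2$.

Put $G=(1+L)(1+W)^4$. By (2), $\Gamma(a_1)\lesssim G$, and every other coordinate has $\Gamma\lesssim N^2G$. By homogeneity, $\Gamma(N)\lesssim G$ and $|\mathcal QN|\lesssim G/N$.

The Hessian of $J$ in $(a_1,h)$ is $J^{-3}(h,-a_1)^{\otimes2}$, and $a_1^2\Gamma(h)\lesssim h^2G$. Since $1+L\lesssim1+y^2\le J^2/h^2$, we obtain
$$\mathcal QJ\lesssim G\big(h^2J^{-3}+N^{-6}\big)\lesssim(1+W)^4/J+GN^{-6}.$$
The critical exponent comes from the bound
$$\frac{(1+W)^4}{JN}\lesssim|\theta|^{11/2}.$$
This is immediate for $|a_1|\ge1$. For $|a_1|<1$, use $J\ge N^{-4}$ and $N^2\asymp|\theta|$. Consequently,
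$$\mathcal Q\log V\le C_\kappa|\theta|^{11/2}+\frac{(C\kappa+o(1))G-\Gamma(V)}{V^2}.$$

If both $W$ and $|y|$ exceed a large constant, then $L\ge1$ and $|a_1|/J\ge1/2$. For small $\kappa$, (3) then gives $\Gamma(V)\ge cG$ with $c$ independent of $\kappa$. Otherwise $G/N^2\lesssim|\theta|^4$. The gradient term of $\log V$ is $O(|\theta|^4)$, and $\mathcal DV\ge\kappa N/2-Ch$. Fixing $\kappa$ small yields
$$\mathcal A\log V\le-c(\lambda+G/N^2)\le-c'(1+L)V^{2/3}.$$
For the last inequality, use $G/N^2$ when $W\ge N^{2/3}$. In the other case, $1+L\lesssim N^{14/3}$ and $\lambda\gtrsim N^{11/2}$.

By (F2), the process cannot explode within $\Omega$, which proves the second claim. Its mean exit time also tends to zero as $R\to\infty$. Since $\mathcal A\omega^2\le C_K(1+L)$, a process started with $\omega\le K$ exits through $\omega=2K$ with probability at most $1/4+o(1)$. So for any $t_0$ and a fixed large $R$, it reaches $B_R$ by time $t_0$ with probability at least $1/2$. □

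The next arguments need a correction term that is concave where $a_1$ is small. Fix a nonnegative $\chi\in C_c^\infty(\mathbb R)$ with $\chi''=-1$ on $[-1,1]$. For a vector $\mathbf A$ and $0<\kappa\le1$, let
$$\Phi_\kappa(a,\mathbf A)=\kappa^2|\mathbf A|^4\chi\big(a/(\kappa|\mathbf A|)\big),$$
extended by zero at $\mathbf A=0$. This function is $C^2$ and homogeneous of degree four. We have $\partial_a^2\Phi_\kappa=|\mathbf A|^2\chi''$, and every other derivative of order $j\in\{0,1,2\}$ is $O(\kappa|\mathbf A|^{4-j})$.

**Lemma 5.** *There is a $\varpi_*>0$ such that no escaping sequence has $\omega\le\varpi_*W$.*

*Proof.* Put $\varpi=\omega/W$, $G_1=La_1^2W^2$ and $G_2=L\alpha^2\omega^2$. Work on $\Omega=\{\varpi<\varpi_1,\ \omega>K\}$, with $\varpi_1$ small and $K$ large. The additive noise contributes $O(1)$ to $\mathcal A$ for each test function below, so we omit it from $\mathcal Q$ and $\Gamma$.

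By (2) and $\alpha^2\le\omega$,
$$\Gamma(\log W)+|\mathcal Q\log W|\lesssim G_1,\qquad \Gamma(\log\omega)+|\mathcal Q\log\omega|\lesssim G_2.$$
Lemma 3(b) gives $\mathcal QW^{-1/2}\le-cW^{-1/2}G_1$ unless $|y|\lesssim1+\alpha\omega^2$. In that exceptional case, $G_1\lesssim G_2$ if $\alpha\omega^2\ge1$, and $G_1\lesssim1$ otherwise. Since $\mathcal D\varpi\ge0$, the product rule and Young's inequality give
$$\mathcal A\varpi^{1/2}\le\varpi^{1/2}(-cG_1+CG_2)+C.$$

Let $H=\omega^2W^{-4}\Phi_1(a_1,(a_j)_{j\ge2})$. Then $0\le H\lesssim\omega^2\alpha^4W^{-4}\le\varpi^4$ and $\mathcal DH\ge0$. On its support, $|a_1|\lesssim\alpha$. Weight each differentiation of $H$ by the bound from (2) on $\sqrt\Gamma$ for that coordinate. A differentiation in $a_1$ multiplies the bound $\omega^2\alpha^4W^{-4}$ by $\sqrt L\,W^2/\alpha$. Any other differentiation costs at most $C\varpi$ times as much. Thus
$$\mathcal AH\le\omega^2W^{-4}\alpha^2\chi''\,\Gamma(a_1)+C\varpi G_2+C.$$
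For $|a_1|\le\alpha$, the first term is at most $-cG_2$ by (3). For $|a_1|>\alpha$, it is $O(G_2)$, and $G_2\le\varpi^2G_1$. Hence $F=\varpi^{1/2}+H$ satisfies
$$\mathcal AF\le-c\big(G_2+\varpi^{1/2}G_1\big)+C.\tag{6}$$

Set $\log V=\log\omega+C'F$ with $C'$ large. Since $\mathcal D\log\omega\ge1$,
$$\mathcal A\log V\le-c\big(\lambda+G_2+\varpi^{1/2}G_1\big)\le-c'(1+L)W^{3/2}.$$
The last step uses $\lambda\gtrsim W^{11/2}$ and, for large $L$, $G_2+\varpi^{1/2}G_1\gtrsim L^2W^{-5/2}$. By (F2) with $\nu=1$ and Lemma 4, the process leaves $\Omega$ before explosion, in mean time $O(1/K)$.

By (6), a process started with $\varpi\le\varpi_*$ exits through $\varpi=\varpi_1$ with probability at most $C\varpi_1^{-1/2}(\varpi_*^{1/2}+1/K)$. Choose $\varpi_*$ small, and then $K$ large in terms of $t_0$. The process reaches $\{\omega\le K\}$ by time $t_0/2$ with probability at least $1/2$. For an escaping sequence, this contradicts (F1) and Lemma 4. □

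### C.3 Reduction to a leading cluster

Let $P=a_0^2+\sum_{k\ge1}(a_k^4+b_k^2)$. Call a sequence *balanced* if $P=O(\sum_kW_k^2)$ along it.

**Lemma 6.** *If an escaping sequence exists, then a balanced one exists.*

*Proof.* On $\Omega=\{P>2K\sum W_k^2,\ |\theta|>R\}$, put $V=P-K\sum W_k^2$. Then $|\theta|^2\lesssim V\lesssim|\theta|^4$ and $\mathcal DV\ge2V$. For large $K$, (2) and (3) give
$$\mathcal QV\le-L\sum_ka_k^2W_k^4+C(1+L)V^{1/2}\le-cL^2+CV.$$
The term $C(1+L)V^{1/2}$ covers the additive noise and the neurons with bounded $W_k$. The gradient term is $O(V|\theta|^4)$. Since $\lambda\gtrsim V^{11/8}$,
$$\mathcal A\log V\le-c(L^2/V+\lambda)\le-c'(1+L)V^{3/16}.$$
Apply (F2) with $R=R_i$, and then (F1) to $\{P\le2K\sum W_k^2\}$. □

Assume from now on that an escaping sequence exists. Consider all balanced escaping sequences for which the limits $\bar w_k=\lim w_k/\max_jW_j$ exist, and all unit vectors $e$ with $\max_k|e\cdot\bar w_k|>0$. Choose the sequence and $e$ so that
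$$E=\operatorname*{arg\,max}_k|e\cdot\bar w_k|$$
has the smallest possible cardinality.

The dynamics is invariant under permutations of neurons and under $(a_k,v_k)\mapsto-(a_k,v_k)$. So we may assume $1\in E$ and $e\cdot\bar w_k>0$ for $k\in E$. These $\bar w_k$ are all equal, since otherwise a small change of $e$ would reduce $E$.

Put $\ell=e\cdot w_1$ and $X_k=w_k-w_1$, and let $w_k^\perp$ be the component of $w_k$ orthogonal to $e$. Define
$$\rho=\sum_{j\notin E}\Big(\frac{e\cdot w_j}{\ell}\Big)^{2q}+\frac{c_*}{\ell^2}\Big(P+\sum_k|w_k^\perp|^2\Big).$$
Choose the integer $q$ large and $c_*>0$ small, so that eventually $\rho\le1/4$ along the sequence. For $0<\gamma<1-2^{-1/(2q)}$, we work in
$$\Omega=\Big\{\ell>R,\ \rho<\tfrac12,\ \max_{k\in E}|X_k|<\gamma\ell\Big\}.$$

Minimality of $E$ has the following consequence:
$$\text{no escaping sequence lies in }\Big\{\ell>0,\ \rho\le\tfrac12,\ \max_{k\in E}|X_k|=\gamma\ell\Big\}.\tag{7}$$
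Such a sequence would be balanced. In a subsequential limit, the vectors indexed by $E$ would not all be equal, and would lie strictly ahead of all $\pm\bar w_j$, $j\notin E$, in direction $e$. A small change of $e$ would select a proper subset of $E$.

Set $\mathbf A=(\ell^{1/4},a_2,\dots,a_m)$, $A=|\mathbf A|$ and $G=L(a_1^2+A^2)\ell^2$. On $\Omega$,
$$|\theta|\asymp W\asymp\ell,\qquad a_1^2+A^2\lesssim\ell,\qquad L\lesssim\ell^5,\qquad G\lesssim\ell^8.$$
Write $\mathcal N$ for any term that is $O(\lambda\ell^{-1/4})$. This includes $1+L$ and $\sqrt G$. The additive noise contributes $O(1)$ for each test function below except $\Psi_1$, and we omit it until that point.

Differentiation gives
$$\mathcal A\log\ell\le CG-\lambda/2,\qquad \mathcal A(-\ell^{-1/8})\le\ell^{-1/8}(CG-c\lambda).$$
These bounds yield a third fact.

**(F3)** Suppose $F$ is bounded and $\mathcal AF\le-cG+\mathcal N$ on the part of $\Omega$ where $\rho$ lies in a given open interval. Start there from an escaping sequence, with $R\to\infty$ slowly. Then $F-\ell^{-1/8}$ is a supermartingale up to the exit time. With probability tending to one, exit occurs by time $t_0/2$ through a level set of $\rho$.

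To see the second assertion, apply (F2) with $\log V=\log\ell+C'(F-\inf F)$ and $\nu=1/2$. Exit through $\ell=R$ has vanishing probability because the sequence is escaping. Exit through $\max|X_k|=\gamma\ell$ has vanishing probability by (7) and (F1).

We now correct $\rho$ where $a_1$ is small. By (2), $\Gamma(a_k)\lesssim L\ell^4$ and $\operatorname{tr}\Gamma(v_k)\lesssim G\ell^2$. Hence $|\mathcal Q\rho|\lesssim G$, and $H=\ell^{-2}\Phi_\kappa(a_1,\mathbf A)$ satisfies
$$0\le H\lesssim\kappa(\rho+1/\ell),\qquad \mathcal QH=\ell^{-2}A^2\chi''\,\Gamma(a_1)+O(\kappa G).$$
Both gradient terms are $O(\sqrt G)$. Also $\mathcal D\rho\ge0$ and $\mathcal DH\ge-C\ell^{-1/4}$, where the error comes from the entry $\ell^{1/4}$ of $\mathbf A$. Using (3), fix $C_1$ large and then $\kappa$ small, so that $\hat\rho=\rho+C_1H$ satisfies $\hat\rho\le\rho+1/20$ and
$$\mathcal A\hat\rho\le-G+CG\,\mathbf 1_{\{|a_1|>\kappa A\}}+\mathcal N.\tag{8}$$
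These constants do not depend on $\gamma$.

**Lemma 7 (The cluster pulls ahead).** *For every $\gamma$ as above and $\rho_0\in(0,1/4)$, there is an escaping sequence with $\ell>0$, $\rho\le\rho_0$ and $\max_{k\in E}|X_k|<\gamma\ell$.*

*Proof.* We claim that $\Gamma(\hat\rho)\ge c(\rho_0)G$ where $\rho\ge\rho_0$ and $|a_1|>\kappa A$. Take any sequence of such points in $\Omega$ with $\ell\to\infty$, and put $g=g_{\hat\rho}/(a_1\ell)$.

We have $|\partial_{a_k}\hat\rho|\lesssim|a_1|/\ell$ and $|\nabla_{v_k}\hat\rho|\lesssim1/\ell$. By (2), $g$ is a wave sum whose $k$-th term has coefficients $O(W_k^2/\ell^2+1/\ell)$. Along a subsequence, each term either tends to zero or has $W_k\asymp\ell$.

Next, $e\cdot\nabla_{w_k}\hat\rho=0$ for $k\in E\setminus\{1\}$, whereas $-\ell\,e\cdot\nabla_{w_1}\hat\rho\ge2\rho_0-o(1)$. Restrict $e^{-iz}g$ to the diameter $x=te$. Terms with $j\notin E$ tend weakly to zero. A further subsequence therefore converges weakly to $ct$ plus a finite sum of exponentials with real frequencies, where $c\ne0$. This analytic function is unbounded on $\mathbb R$, so it does not vanish identically on the diameter. Hence $\|g\|_\infty\gtrsim1$, and Lemma 2 proves the claim.

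For large $K$, the claim and (8) show that $F=-\exp(-K\hat\rho)$ satisfies $\mathcal AF\le-cG+\mathcal N$ on $\{\rho_0<\rho<1/2\}$. Start from the chosen sequence, for which $\hat\rho\le0.3$. We may assume $\rho>\rho_0$ along it. By (F3), the probability of exit through $\rho=\rho_0$ by time $t_0/2$ is at least
$$\exp(-0.3K)-\exp(-0.5K)-o(1).$$
Now apply (F1) and (7). □

### C.4 A leading cluster must split

**Lemma 8.** *The set $E$ has one element.*

*Proof.* Suppose that $2\in E$. We work where $\rho<\rho_1$, for a small $\rho_1$ chosen below. We construct a small function of the differences $X_k$ whose drift exceeds the positive term in (8).

On $\mathcal B=\{|a_1|\ge\kappa A/2\}$, define for $k\in E$
$$Z_k=\frac{a_k}{a_1}e^{i(b_k-b_1)}-1,\qquad \varphi_k^2=|X_k|^2+|Z_k|^2,\qquad \varphi^2=\sum_{k\in E}\varphi_k^2.$$
The $Z_k$ are bounded, and (2) gives
$$g_{X_k}=a_1W^2\Big\{x\operatorname{Re}\big[e^{iz}\big((1+Z_k)e^{iX_k\cdot x}-1\big)\big]+O(\varphi_k/\ell)\Big\}.\tag{9}$$
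For small $\gamma$, it follows that
$$\operatorname{tr}\Gamma(X_k)\gtrsim G\ell^2\min(1,\varphi_k^2)\quad\text{on }\mathcal B.\tag{10}$$
Indeed, apply Lemma 2 to the first coordinate of the main term in braces, divided by $\min(1,\varphi_k)$. If $\varphi_k\to0$, the inner parenthesis is $Z_k+iX_k\cdot x+O(\varphi_k^2)$. If $\varphi_k$ is bounded below, the main term is already a wave sum with bounded coefficients. In both cases, multiplication by $e^{-iz}$ gives a nonzero subsequential weak limit, so the sup norm is bounded below. The normalized error in (9) is $O(\gamma+1/\ell)$, and the triangle inequality for standard deviations absorbs it.

**Step 1: neurons that differ appreciably.** Put
$$\Psi_0=\ell^{-3/2}\sum_{k\in E}(1+|X_k|^2)^{3/4}\lesssim\gamma^{3/2}.$$
The Hessian of $(1+|X|^2)^{3/4}$ is at least $\frac34(1+|X|^2)^{-1/4}I$. The terms of $\mathcal Q\Psi_0$ that differentiate $\ell^{-3/2}$ are $O(\gamma^{1/2}G)$. The gradient term is $O(\sqrt G)$, and $\mathcal D\Psi_0=O(\ell^{-3/2})$. By (10),
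$$\mathcal A\Psi_0\ge cG\ell^{1/2}\mathbf 1_{\mathcal B}\sum_{k\in E}\frac{\min(1,\varphi_k^2)}{(1+|X_k|^2)^{1/4}}-C\gamma^{1/2}G-\mathcal N.\tag{11}$$

**Step 2: covariance for nearly identical neurons.** On $\mathcal B\cap\{\varphi\le2\varphi_*\}$, with $\varphi_*$ small,
$$r=|E|\,y\big(\sin z+O(\varphi_*+\rho_1^{1/q})+o(1)\big).$$
In particular $L\ge1$. Write $Z_2=Z'+iZ''$ and $p(x)=Z''+X_2\cdot x$. By (9), $rg_{X_2}$ is a scalar multiple of
$$x\,(Z'\sin2z+p\cos2z-p)+\varphi_2\big(O(\varphi_*+\rho_1^{1/q})+o(1)\big).$$
Let $c_U=\int_Ux_1^2\,dx$ and $k_d=(d+2)/(d+4)$. On the ball,
$$\int_U(X\cdot x)^2xx^\top dx=k_dc_U^2\big(|X|^2I+2XX^\top\big).$$
Up to $o(\varphi_2^2)$, twice the covariance of the main term is therefore
$$c_U(Z'^2+3Z''^2)I+c_U^2\big[3k_d|X_2|^2I+(6k_d-2)X_2X_2^\top\big].$$
Its trace is comparable to $\varphi_2^2$. The ratio of its largest eigenvalue to its trace is at most
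$$\max\Big\{\frac1d,\ \frac{7d+10}{3d^2+10d+4}\Big\}\le\frac{31}{61}<0.51.$$
Fix $\varphi_*$ and $\rho_1$ so small that this ratio is at most $0.51$ for $\Gamma(X_2)$. We now restore the additive noise. It adds a multiple of $I$, which preserves the bound.

**Step 3: separating nearly identical neurons.** On the same set, put $Y=(|X_2|^2+\ell^{-10})^{1/2}$ and $\mathcal T=\operatorname{tr}\Gamma(X_2)$. By (10), $\varepsilon>0$ and $G\lesssim\ell^8$,
$$\mathcal T\gtrsim G\ell^2\varphi_2^2+1\gtrsim G\ell^2Y^2.\tag{12}$$
Regard $Y$ as the length of $(X_2,\ell^{-5})$. The last coordinate satisfies $\Gamma(\ell^{-5})+Y|\mathcal Q\ell^{-5}|\lesssim GY^2=o(\mathcal T)$. With $\nu=1/12$, we get
$$\mathcal QY^\nu\ge\nu\big(1-0.51(2-\nu)-o(1)\big)Y^{\nu-2}\mathcal T\ge cY^{\nu-2}\mathcal T.$$
Also $\Gamma(Y^\nu)\lesssim Y^{2\nu-2}\mathcal T$. By (9) and (12), the gradient term is $O(Y^{\nu-1}\sqrt{\mathcal T})=o(Y^{\nu-2}\mathcal T)$.

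Let $\psi$ be $\ell^{-3/4}$ times smooth cutoffs in $\varphi^2$ and $a_1/A$. Choose them so that $\psi=\ell^{-3/4}$ on $\{\varphi\le\varphi_*,\ |a_1|\ge\kappa A\}$, and $\psi=0$ outside $\mathcal B\cap\{\varphi\le2\varphi_*\}$. Write $\mathcal C=\mathcal B\cap\{\varphi_*\le\varphi\le2\varphi_*\}$.

The variables $X_k$ and $b_k$ have $\Gamma\lesssim G\ell^2$. Since $A^4\ge\ell$, the ratios $a_k/a_1$ and $a_1/A$ have $\Gamma+|\mathcal Q|\lesssim G\ell$ wherever the corresponding cutoff varies. Hence
$$\Gamma(\psi)+|\mathcal Q\psi^2|\lesssim G\ell^{1/2}\mathbf 1_{\mathcal C}+G\ell^{-1/2}.$$
The gradient term of $\psi^2$ is $O(\sqrt G)$.

Set $\Psi_1=\psi^2Y^\nu$. Since $|b_k|\lesssim\ell$, we have $|\mathcal D\Psi_1|\lesssim\ell^{-1/2}$. The cross term in the product rule is $O\big(\psi Y^{\nu-1}\sqrt{\mathcal T\,\Gamma(\psi)}\big)$, which Young's inequality absorbs. Using (12) and $Y\ge\ell^{-5}$,
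$$\mathcal A\Psi_1\ge c\psi^2G\ell^{19/12}-CG\ell^{1/2}\mathbf 1_{\mathcal C}-CG\ell^{-1/2}-\mathcal N.\tag{13}$$

**Step 4: contradiction.** Let $\Psi=K_1\Psi_0+\Psi_1$. Choose $K_1$ so large, independently of $\gamma$, that half the positive term from (11) absorbs the term on $\mathcal C$ in (13).

Suppose $|a_1|>\kappa A$. If $\varphi\le\varphi_*$, the positive term in (13) is $cG\ell^{1/12}$. If $\varphi>\varphi_*$, the positive term in (11) is at least $c\gamma^{-1/2}G$. Thus, for large $\ell$,
$$\mathcal A\Psi\ge c\gamma^{-1/2}G\,\mathbf 1_{\{|a_1|>\kappa A\}}-C\gamma^{1/2}G-\mathcal N,\qquad 0\le\Psi\le C\gamma^{3/2}.$$
For small $\gamma$, (8) now gives $\mathcal A(\hat\rho-\Psi)\le-G/2+\mathcal N$ on $\{\rho<\rho_1\}$.

Start from the sequence in Lemma 7, with $\rho_0<\rho_1$. By (F3), the process exits through $\rho=\rho_1$ with probability tending to one. Optional stopping gives $\rho_1-C\gamma^{3/2}\le C\rho_0$. This is false for small $\gamma$ and $\rho_0$. □

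Since $E=\{1\}$, Lemma 7 supplies escaping sequences with $\omega/W$ as small as we wish. This contradicts Lemma 5. No escaping sequence exists, and Proposition 2 follows. □

## D Proofs of the theorems

*Proof of Theorem 1.* (i) Since $\varepsilon>0$, the diffusion is locally uniformly elliptic. With positive probability it lies, at time $T/2$, in the open set that Proposition 1 gives for the horizon $T/2$. Hence $\mathbb P_\theta(\zeta\le T)>0$. An invariant probability measure would have $\mathbb P_\mu(\zeta>T)=1$, which is impossible.

(ii) Take $R$ from Proposition 2, and divide the path into cycles that go from $B_R$ to $\partial B_{2R}$ and back. Each cycle is completed almost surely. The coefficients are bounded on $B_{2R}$, so each cycle lasts at least some $c>0$ with conditional probability at least $1/2$. Hence $\zeta=\infty$, and the mean number of cycles begun by time $t$ is $O(1+t)$. The integral of $L$ over a cycle has bounded conditional mean, so
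$$\mathbb E_\theta\int_0^tL(\Theta_{t'})\,dt'\le C(1+t).\tag{14}$$

For some $t_1$, the process reaches $B_R$ by time $t_1$ with probability at least $1/2$ from every point. The diffusion killed outside $B_{2R}$ has a transition density bounded below on $[1,t_1+1]\times B_R\times B_R$. Doeblin's condition therefore holds at time $t_1+1$. This gives the unique invariant measure and uniform exponential convergence. Applying (14) to $\min(L,K)$, and letting $t\to\infty$ and then $K\to\infty$, gives $\int L\,d\mu<\infty$. □

*Proof of Theorem 2(i) and Remark 1.* Let $V=1+a_0^4+\sum_{k\ge1}(a_k^4+|v_k|^2)$. For $|\theta|\ge1$,
$$|r|+|g_{v_k}|\lesssim V^{1/4}|\theta|^2,\qquad |g_{a_k}|\lesssim|\theta|^2.$$
For each $p\ge1$, it follows that $|\mathcal QV^p|\lesssim V^p|\theta|^8$, and that the gradient term is $O(V^p|\theta|^4)$. Outside a ball, $\mathcal DV\ge V$. If $s>5$, we obtain $\mathcal AV^p\le C_p-V^p$.

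For a locally uniformly elliptic diffusion, such an inequality with a function tending to infinity implies non-explosion and a unique invariant probability measure (Khasminskii, 2012, Chapters 3–4). It also gives $\int V^p\,d\mu\le C_p$.

If $\mathcal L$ is the identity, the factors $|\theta|^2$ are absent. Then $\mathcal AV\le CV$ even for $\delta=0$, which proves Remark 1. □

*Proof of Theorem 2(ii).* Fix a unit vector $e$, and put $\ell=e\cdot w_1$ and
$$V=\ell^2-K^2\Big[R^2+(a_1^2-\ell)^2+a_0^2+b_1^2+|w_1^\perp|^2+\sum_{j\ge2}(a_j^4+|v_j|^2)\Big].$$
Take $K$ large and then $R$ large. On the nonempty open set $\Omega=\{V>0,\ \ell>0\}$, we have $a_1^2\asymp W\asymp|\theta|\asymp\ell$ and $L\asymp\ell^5$. Since $s\le5$, we have $\lambda\lesssim\ell^8$, and (2) gives $|\mathcal AV|\lesssim\ell^{10}$.

Write $\beta=K^2(a_1^2-\ell)/\ell$. By (2), for some vector $\xi\perp e$ and scalar $\beta'$,
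$$\frac{g_V}{2a_1\ell W^2}=-2\beta\sin z+\big((1+\beta)\,e\cdot x+\xi\cdot x+\beta'\big)\cos z+O(K^{-3/2}+R^{-1}).$$
The coefficient vector of the main term has norm bounded below, independently of $K$, because $|\beta|+|1+\beta|\ge1$. Normalize this vector and apply Lemma 2. After absorbing the error, we get $\Gamma(V)\gtrsim L\ell^7\asymp\ell^{12}$.

Let $F=V^p\mathbf 1_\Omega$ with $p\ge3$, so that $F\in C^2$. Since $V\le\ell^2$, for large $p$ we have
$$\mathcal AF=pV^{p-2}\big(V\mathcal AV+(p-1)\Gamma(V)\big)>0\quad\text{on }\Omega,$$
and $\mathcal AF=0$ elsewhere. The function $F$, its derivatives and the coefficients of (1) grow polynomially. If $\mu$ had all moments, Itô's formula for the stationary process would give $\int\mathcal AF\,d\mu=0$. But ellipticity implies $\mu(\Omega)>0$, a contradiction. □
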